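\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Convergence Bound for Federated Group Distributionally Robust Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit the convergence theorem of Ben Issaid, Samarakoon, Bennis, and Poor for federated group distributionally robust averaging (FGDRA), which asserts a $T^{-1/2}$ rate after $T$ iterations. We show that the theorem is false as stated, and we give a short, self-contained proof of a corrected bound for the same algorithm and parameters. The proof uses one descent inequality per communication round. When all workers participate, it yields the asserted rate, with an unavoidable change in one constant. When only some participate, it yields the rate $T^{-1/4}$ from uniform initial weights. Explicit examples show that neither rate can be improved.
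\end{abstract}

\section{Introduction}\label{sec:introduction}

Choosing the phases of a reconfigurable intelligent surface (RIS) from channel measurements can be treated as a classification task. Federated learning lets several RIS controllers train one classifier through a parameter server (PS) without pooling their data. Since different surfaces produce different data, it is natural to minimize the worst mixture of the local losses, as in distributionally robust federated averaging \cite{Deng2020}. The FGDRA algorithm of Ben Issaid \emph{et al.} \cite{BenIssaid2021} addresses this problem with a single exchange per round, by updating the mixture weights multiplicatively \cite{Sagawa2020} at the workers.

The main theorem of \cite{BenIssaid2021} bounds the average squared gradient by $O(T^{-1/2})$. Its proof, the only one known to us, follows the averaged model through every local iteration. It combines a consensus estimate, a descent inequality with three separately treated terms, a sampling lemma from \cite{Deng2020}, Pinsker's inequality, and an imported estimate on the dual step. However, the statement is false, so no argument can establish it at its printed strength. The main obstruction is the variance caused by sampling workers, which is known to dominate the error of federated averaging \cite{Jhunjhunwala2022}. Moreover, FGDRA uses its weights both to sample workers and to scale their steps, which creates an objective mismatch of the kind studied in \cite{Wang2020}.

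Our contribution is a \textbf{short proof of a corrected theorem with sharp rates}, together with examples showing why the corrections are needed. We regard a whole round as one inexact gradient step and compare every iterate with the model at the start of the round. Local models are never compared with one another, the dual step reduces to $1-e^{-x}\le x$, and no external lemma is needed.

The primal tools are standard. Round-level analysis appears in \cite{Karimireddy2020}, and the split of the error into noise, drift, and sampling appears in \cite{Jhunjhunwala2022}. The descent step is a variant of the one for biased gradients in \cite{Ajalloeian2020}. Bounding the drift by the step lengths follows \cite{Yu2019}, and letting idle workers run virtually follows \cite{Li2020}.

\section{System Model \& Problem Formulation}\label{sec:model}

There are $N$ RIS controllers, called \emph{workers}. Worker $n\in[N]=\{1,\dots,N\}$ holds channel observations labeled with their best phase configurations. Its cross-entropy loss at the model $\bth\in\mathbb{R}^d$ is $\ell_n(\bth)\ge0$. A fresh mini-batch $\xi$ gives unbiased estimates $\ell_n(\bth;\xi)\ge0$ and $\nabla\ell_n(\bth;\xi)$ of this loss and its gradient. The channel model plays no further role. With $\Lambda$ the probability simplex in $\mathbb{R}^N$, the learning problem is
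\begin{equation}
\min_{\bth}\max_{\bla\in\Lambda}~F(\bla,\bth)=\textstyle\sum_{n=1}^N\lambda_n\ell_n(\bth).
\end{equation}
As in the proof in \cite{BenIssaid2021}, $\nabla F$ denotes the gradient in $\bth$.

\section{Convergence of the Distributionally Robust Design}\label{sec:DRO}

We first recall the algorithm. FGDRA starts from $\bth^0$ and positive weights $\bla^0\in\Lambda$. It runs $K$ rounds of $\tau$ local steps, so that $T=K\tau$, with learning rates $\alpha$ and $\gamma$. Round $k$ has four stages.
\begin{enumerate}
\item The PS draws a set $\cS^k\subset[N]$ of $m$ workers, using $\bla^k$.
\item Each $n\in\cS^k$ starts at $\bth_n^{k\tau}=\bth^k$ and, for $k\tau\le t<(k+1)\tau$, computes
\[
\bth_n^{t+1}=\bth_n^t-\alpha\lambda_n^kG_n^t,\qquad G_n^t=\nabla\ell_n(\bth_n^t;\xi_n^t).
\]
\item Each $n\in\cS^k$ evaluates $y_n=\ell_n(\bth_n^{(k+1)\tau};\xi_n)$. For the other workers, $y_n=0$.
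\item The new model and weights are
\[
\bth^{k+1}=\frac1m\sum_{n\in\cS^k}\bth_n^{(k+1)\tau},\quad
\lambda_n^{k+1}=\frac{\lambda_n^ke^{\gamma y_n}}{\sum_j\lambda_j^ke^{\gamma y_j}}.
\]
\end{enumerate}

Let $\pi_n^k$ be the probability that $n\in\cS^k$, given the past. The law of $\cS^k$ is not fully specified in \cite{BenIssaid2021} when $1<m<N$. Our theorem therefore allows any rule, and depends on it through a constant $\beta$ such that, almost surely,
\begin{equation}\label{beta}
\left|\tfrac Nm\pi_n^k-1\right|\le\beta\quad\text{for all $n$ and all $k<K$}.
\end{equation}
The usual ways of sampling according to $\bla^k$ satisfy
\begin{equation}\label{rule}
\min_j\lambda_j^k\le\pi_n^k/m\le\max_j\lambda_j^k .
\end{equation}
This is immediate if $\pi_n^k=m\lambda_n^k$. It also holds for successive and for rejective sampling without replacement \cite[Eq.~(3)]{Yu2012}.

Throughout, $\tau$ is a positive integer and the parameters are those of \cite{BenIssaid2021}:
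\begin{equation}\label{params}
\alpha=\frac1{L\sqrt T},\qquad\gamma=\frac1{\sqrt N\,T},\qquad\tau=T^{1/4}.
\end{equation}
Let $\bar\bth^t=\frac1m\sum_{n\in\cS^k}\bth_n^t$ for $t$ in round $k$, and $\bar\bth^T=\bth^K$. Put $F_0=\E[F(\bla^0,\bth^0)]$ and
\[
\cG_T=\frac1T\sum_{t=0}^T\E\big\|\nabla F(\bla^{\lfloor t/\tau\rfloor},\bar\bth^t)\big\|^2 .
\]
In this notation, \cite[Theorem 1]{BenIssaid2021} asserts that
\begin{equation}\label{claim}
\cG_T\le\frac{2F_0+\left(\frac{17}2+\frac8m\right)\sigma^2+17\nu^2}{\sqrt T}.
\end{equation}

We work under the following assumptions, for all $n$ and $\bth$.\\
\textbf{Assumption 1. (Smoothness)} $\nabla\ell_n$ is $L$-Lipschitz.\\
\textbf{Assumption 2. (Bounded Gradient)} $\E\|\nabla\ell_n(\bth;\xi)\|^2\le\sigma^2$.\\
\textbf{Assumption 3. (Bounded Variance)} The gradient noise satisfies $\E\|\nabla\ell_n(\bth;\xi)-\nabla\ell_n(\bth)\|^2\le\nu^2$.\\
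\textbf{Assumption 4. (Bounded Loss)} $\ell_n(\bth;\xi)\le M$.

This list makes explicit two things that the proof in \cite{BenIssaid2021} relies on. There, Assumptions 2 and 3 are printed with first moments but applied with second moments. Assumption 4 is not listed, but the vector of losses is bounded in norm by $\sqrt N\nu$, which corresponds to $M=\nu$. Section~\ref{sec:assumptions} shows that neither amendment can be omitted. We do not need the joint smoothness of $F$ assumed in \cite{BenIssaid2021}.

\begin{theorem}\label{thm}
Under Assumptions 1--4, with the parameters \eqref{params}, for every $m\le N$ and every sampling rule satisfying \eqref{beta},
\begin{multline}\label{main}
\cG_T\le\frac{2NLF_0+7\sigma^2+3\nu^2}{\sqrt T}+\frac{2\sqrt NLM^2}{T^{3/4}}\\
+\left(\frac1m-\frac1N\right)\frac{3\sigma^2}{T^{1/4}}+7\beta^2\sigma^2 .
\end{multline}
\end{theorem}
Appendix~\ref{appendix} contains the proof.

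\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}:

(i) If $m=N$, then $\cG_T=O(T^{-1/2})$. As soon as $7\nu^2T^{1/4}\ge\sqrt NLM^2$, the bound \eqref{claim} holds with $NLF_0$ in place of $F_0$. In particular, if $m=N$, $M\le\nu$, and $NL\le1$, then \eqref{claim} holds as printed for every $T$.

(ii) If $\bla^0$ is uniform and \eqref{rule} holds, then $\cG_T=O(T^{-1/4})$ for every $m$.
\end{corollary}
\begin{IEEEproof}
If $m=N$, we may take $\beta=0$, so the second line of \eqref{main} vanishes. Under the stated condition, the term in $M$ is at most $14\nu^2/\sqrt T$. For (ii), each round multiplies each weight by a factor in $[e^{-\gamma M},e^{\gamma M}]$. Hence, for $k\le K$,
\begin{equation}\label{frozen}
e^{-s}\le\lambda_n^k/\lambda_n^0\le e^{s},\qquad s=\gamma KM=\frac{M}{\sqrt N\,T^{1/4}}.
\end{equation}
By \eqref{rule}, we may take $\beta=e^s-1=O(T^{-1/4})$.
\end{IEEEproof}

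\section{Counterexamples and Sharpness}\label{sec:results}

The argument in \cite{BenIssaid2021} breaks at its term (III). There, an average over $\cS^k$ is replaced by an average over $[N]$ inside a squared norm, and $\nabla F$ is treated as $\frac1N\sum_n\lambda_n\nabla\ell_n$. This loses the sampling variance, the sampling bias, and a factor $N$. A factor $L$ is lost when $\alpha$ is substituted at the end. We now show that these omissions affect the statement itself. Nothing in this section is needed to prove Theorem~\ref{thm}.

\subsection{Settings}
Any nonnegative function $\ell$ is the cross-entropy loss of a classifier that gives probability $e^{-\ell}$ to the correct label, so we specify the losses directly. Let $d=1$ and
\[
h(x)=\begin{cases}x^2/2,&|x|\le2,\\ 4-\frac12\max(4-|x|,0)^2,&|x|\ge2.\end{cases}
\]
Give worker $n$ a single sample with loss $h(\theta-c_n)$, where $|c_n|\le1$. Assumptions 1--4 and the printed assumptions of \cite{BenIssaid2021}, including joint smoothness, all hold with $\sigma=2$, $\nu=M=4$, and any $L\ge1+2\sqrt N$.

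Take $|\theta^0|\le1$. A local step moves the model a fraction $\alpha\lambda_n^k$ of the way to $c_n$, so all iterates stay in $[-1,1]$, where the losses are quadratic. Let $\eta=1/(NL\tau)$ and $T\to\infty$, with implied constants depending only on $N$ and $L$. Then $1/K=O(\eta^3)$, and $\bla^k=\bla^0+O(\eta)$ by \eqref{frozen}. Since $1-(1-\alpha\lambda_n^k)^\tau=N\eta\lambda_n^0+O(\eta^2)$, we have, for $t$ in round $k$,
\begin{align}
\theta^{k+1}-\theta^k&=\textstyle\frac{N\eta}m\sum_{n\in\cS^k}\lambda_n^0(c_n-\theta^k)+O(\eta^2),\label{exstep}\\
\nabla F(\bla^k,\bar\theta^t)&=\textstyle\theta^k-\sum_n\lambda_n^0c_n+O(\eta).\label{exgrad}
\end{align}

\subsection{Partial Participation}
\emph{For every $m<N$, the rate $T^{-1/4}$ is sharp.} Take uniform $\bla^0$, any rule satisfying \eqref{rule}, $c_1=1$, and $c_n=-1/(N-1)$ for $n>1$. The mean $\bar c$ of the $c_n$ over $\cS^k$ is either $\frac{N-m}{m(N-1)}$ or $-\frac1{N-1}$, so $\bar c^{\,2}\ge N^{-4}$. Write $\E_k$ for expectation given the history before round $k$. Since $\sum_nc_n=0$, \eqref{rule} gives $\E_k\bar c=O(\eta)$. By \eqref{exstep}, with $x=\theta^k$,
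\begin{align*}
&\E_k(\theta^{k+1})^2-x^2\\
&\quad=-2\eta x^2+O(\eta^2|x|)+\eta^2\,\E_k(\bar c-x)^2+O(\eta^3)\\
&\quad\ge-3\eta x^2+\eta^2N^{-4}-O(\eta^3),
\end{align*}
where we used $C\eta^2|x|\le\eta x^2+C^2\eta^3/4$. Take expectations and average over $k<K$. The left side telescopes to $O(\eta^3)$, so
\[
\textstyle\frac1K\sum_{k<K}\E(\theta^k)^2\ge\eta/(3N^4)-O(\eta^2).
\]
By \eqref{exgrad}, the squared gradient in round $k$ is at least $(\theta^k)^2/2-O(\eta^2)$. Therefore
\[
\liminf_{T\to\infty}T^{1/4}\cG_T\ge\frac1{6N^5L}>0,
\]
and no change of constants can repair \eqref{claim} when $m<N$.

\emph{From nonuniform weights, $\cG_T$ need not tend to zero.} Take $N=2$, $m=1$, $\pi_n^k=\lambda_n^k$, $\bla^0=(\frac23,\frac13)$, and $(c_1,c_2)=(1,-1)$. Now \eqref{exstep} gives
\[
\E_k\theta^{k+1}-\theta^k=\tfrac{2\eta}9(3-5\theta^k)+O(\eta^2).
\]
Telescoping yields $\frac1K\sum_{k<K}\E\theta^k\to\frac35$. By \eqref{exgrad} and Jensen's inequality, $\liminf\cG_T\ge(\frac35-\frac13)^2>0$. Thus \eqref{main} needs a bias term.

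\subsection{Full Participation}
\emph{The rate $T^{-1/2}$ and the factor $NL$ are sharp.} Take $m=N$, uniform $\bla^0$, all $c_n=0$, and $\theta^0=1$, so that $F_0=\frac12$. The weights stay uniform, and the gradient at time $t$ is $(1-\alpha/N)^t$. Summing the geometric series gives
\[
\sqrt T\,\cG_T\to NL/2=NLF_0 .
\]
The numerator in \eqref{claim} is at most $339$ here, so \eqref{claim} fails for large $T$ whenever $NL>678$.

\subsection{Sensitivity to the Assumptions}\label{sec:assumptions}
If either amendment to the assumptions is dropped, no bound that depends only on $T$, $N$, $F_0$, and the constants in the assumptions can tend to zero, even for $m=N$.

\emph{Unbounded losses.} Take $N=m=2$, $\ell_1=0$, and $\ell_2(\theta)=\sqrt{1+\theta^2}$, with one sample each. Start from $\theta^0=r>0$ and $\lambda_2^0=1/\ell_2(r)$. Then $F_0=1$, and we may take $L=2$ and $\sigma=\nu=1$. Fix $T$ and let $r\to\infty$. All iterates stay within $\alpha T$ of $r$. Since $e^{\gamma r}/r\to\infty$, we get $\lambda_2^k\to1$ for $k\ge1$. Hence $\cG_T\to(T+1-\tau)/T$.

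\emph{First moments only.} For $J\ge8$, let $\phi_1(y)=\max(1-\frac J4|y-\frac12|,0)$ and $\phi_j=(1-\phi_1)/(J-1)$ for $2\le j\le J$. These functions sum to $1$, and each has integral $4/J$ over $[0,4]$. Take one worker, mini-batches of size one, and $J$ samples with losses $J\int_0^{h(\theta)}\phi_j(y)\,dy\in[0,4]$. The mean loss is $h$, and the first-moment assumptions hold with $\sigma=2$ and $\nu=4$. From $\theta^0=1$, the model does not move until sample $1$ is drawn. Hence $\cG_T\ge(1-1/J)^T$, which tends to $1$ as $J\to\infty$.

\section{Conclusions and Future Work}\label{sec:conclusion}
One descent inequality per round suffices to determine the convergence rate of FGDRA. The rate asserted in \cite{BenIssaid2021} holds under full participation. Under partial participation, the sharp rate from uniform weights is $T^{-1/4}$, and convergence can fail from other weights. These findings concern the theorem of \cite{BenIssaid2021} and not its experiments. By \eqref{frozen}, the parameters \eqref{params} keep the weights near $\bla^0$, so a small $\cG_T$ does not certify stationarity of the worst-case loss. Guarantees of that kind are known for other algorithms \cite{Deng2020,Bai2026}, and it would be useful to obtain them for FGDRA with a larger dual step and unbiased sampling.

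\appendices
\section{Proof of Theorem \ref{thm}}\label{appendix}
Assumption 2 gives $\|\nabla F\|\le\sigma$. Thus $\cG_T\le(1+\tau^{-4})\sigma^2$, which implies \eqref{main} for $\tau\le2$. Let $\tau\ge3$, and set
\[
\delta=\frac\sigma\tau,\qquad\eta=\frac{\alpha\tau}N,\qquad q=L\eta=\frac1{N\tau}\le\frac13 .
\]
Fix a round $k$. Let $\E_k$ be expectation given the history before this round, and let $\|X\|_k=(\E_k\|X\|^2)^{1/2}$. We may suppose that all $N$ workers perform the local steps, independently of $\cS^k$, and that the PS ignores those outside $\cS^k$.

\emph{A round is one inexact gradient step.} Put $g=\nabla F(\bla^k,\bth^k)$, $w_n=\frac Nm\mathbf 1\{n\in\cS^k\}$, and $D_n=\frac1\tau\sum_tG_n^t$, where $t$ runs over the round. Then $\bth^{k+1}=\bth^k-\eta(g+e)$, where $e=\sum_n\lambda_n^ke_n$ and
\begin{multline*}
e_n=\textstyle\frac1\tau\sum_t\big(\nabla\ell_n(\bth_n^t)-\nabla\ell_n(\bth^k)\big)\\
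\textstyle+\frac1\tau\sum_t\big(G_n^t-\nabla\ell_n(\bth_n^t)\big)+(w_n-1)D_n .
\end{multline*}
Each local step has $\|\cdot\|_k$-norm at most $\alpha\sigma$, so
\begin{equation}\label{drift}
L\|\bth_n^t-\bth^k\|_k\le\delta\,(t-k\tau)/\tau .
\end{equation}
Hence the first term of $e_n$ has norm at most $\delta/2$. The second is an average of martingale differences, so it has mean zero and norm at most $\nu/\sqrt\tau$. The third is a product of independent factors, with $\|D_n\|_k\le\sigma$, $|\E_kw_n-1|\le\beta$, and
\[
\E_k(w_n-1)^2=\left(\tfrac Nm-2\right)\E_kw_n+1\le\tfrac Nm-1+N\beta .
\]
Since $e$ is a convex combination of the $e_n$,
\begin{equation}\label{error}
\begin{aligned}
\|\E_ke\|&\le\tfrac\delta2+\beta\sigma,\\
\|e\|_k^2&\le3\left[\tfrac{\delta^2}4+\tfrac{\nu^2}\tau+\left(\tfrac Nm-1+N\beta\right)\sigma^2\right].
\end{aligned}
\end{equation}

\emph{Descent.} Let $\Delta_k=F(\bla^k,\bth^k)-F(\bla^k,\bth^{k+1})$. The $L$-smoothness of $F(\bla^k,\cdot)$ and $\langle a,b\rangle\ge-\frac14\|a\|^2-\|b\|^2$ give
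\begin{align*}
\E_k\Delta_k/\eta&\ge\left(1-\tfrac q2\right)\|g\|^2+(1-q)\langle g,\E_ke\rangle-\tfrac q2\|e\|_k^2\\
&\ge\tfrac23\|g\|^2-\|\E_ke\|^2-\tfrac q2\|e\|_k^2 .
\end{align*}
Conditioning on $\cS^k$ and averaging \eqref{drift} gives $L\|\bar\bth^t-\bth^k\|_k\le\delta$. So, for every $t$ in the round,
\begin{align}
\|\nabla F(\bla^k,\bar\bth^t)\|_k^2&\le(\|g\|+\delta)^2\le\tfrac43\|g\|^2+4\delta^2\nonumber\\
&\le\tfrac2\eta\E_k\Delta_k+2\|\E_ke\|^2+q\|e\|_k^2+4\delta^2\nonumber\\
&\le\tfrac2\eta\E_k\Delta_k+R,\label{descent}
\end{align}
where, by \eqref{error} and $\beta\sigma\delta\le\delta^2/4+\beta^2\sigma^2$, we may take
\[
R=6\delta^2+\frac{3\nu^2}{\tau^2}+\left(\frac1m-\frac1N\right)\frac{3\sigma^2}\tau+7\beta^2\sigma^2 .
\]

\emph{Telescoping.} Since $0\le y_j\le M$ for all $j$, we have $\lambda_n^k\ge\exp(-\gamma M)\lambda_n^{k+1}\ge(1-\gamma M)\lambda_n^{k+1}$. Multiplying by $\ell_n(\bth)\in[0,M]$ and summing over $n$ gives
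\[
F(\bla^k,\bth)\ge F(\bla^{k+1},\bth)-\gamma M^2 .
\]
As $F\ge0$, it follows that $\sum_{k<K}\E\Delta_k\le F_0+K\gamma M^2$. Take expectations in \eqref{descent} and average over $t<T$. The remaining term $t=T$ contributes at most $\sigma^2/T\le\delta^2$, so
\[
\cG_T\le\frac{2F_0}{\eta K}+\frac{2\gamma M^2}\eta+R+\delta^2 .
\]
With $\eta=1/(NL\tau)$, $K=\tau^3$, and \eqref{params}, this is \eqref{main}.\hfill$\blacksquare$

\end{document}
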